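# Ordinal Graphical Models: A Short Proof of Sparsistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probit graphical model describes ordinal data as a quantized Gaussian vector with a sparse inverse covariance. Suggala, Yang & Ravikumar (2017) proved that its graph can be recovered by maximizing each bivariate likelihood and passing the resulting correlations to the graphical lasso. Their proof uses a general theory of the stationary points of non-convex empirical risks. In this paper, we give a short proof that never differentiates the bivariate log likelihood. A maximizer of the likelihood must nearly reproduce the observed contingency table, and one cell of that table determines the correlation in a Lipschitz manner. We also prove the graphical lasso guarantee that is needed, using a single fixed point. The argument gives the full theorem with explicit constants. It removes the smoothness and non-degeneracy assumptions, and extends in a few lines to estimated thresholds.

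## 1. Introduction

Undirected graphical models record which variables interact once all the others are held fixed. In surveys and clinical studies the variables are often ordinal, and a common model treats each of them as a quantized coordinate of a latent Gaussian vector. The full likelihood then involves high-dimensional integrals. One therefore estimates the latent correlations a pair at a time, and supplies them to an estimator for Gaussian graphs. Guarantees for such procedures fall into two categories.

In the first category, a correlation is estimated by inverting a moment equation. Fan et al. (2017) do this for binary data with Kendall's tau, and Quan et al. (2018) and Feng & Ning (2019) give ordinal versions. The analysis is direct: a bounded statistic concentrates, and the inverse map is Lipschitz when the thresholds are bounded and the correlations stay away from $\pm1$. Beyond the binary case, however, these estimators differ from the likelihood estimator.

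In the second category, a correlation is estimated by maximizing the bivariate likelihood, which gives the polychoric correlation (Olsson, 1979). The main theorem of Suggala et al. (2017, Theorem 4) is an $\ell_\infty$ bound and a graph recovery guarantee for this estimator followed by the graphical lasso. To handle non-convexity, they use the landscape theory of Mei et al. (2018), assuming three bounded derivatives and no degenerate critical points. Göbler et al. (2022) draw on the same theory for mixed data. More recently, Lee & Gu (2026, Proposition 3) obtained the rate $\sqrt{\log p/n}$ for the correlations, with estimated thresholds and no assumption on critical points. They restrict the maximization to $[-1+\delta,1-\delta]$ and analyze CLIME in place of the graphical lasso. Their proof is in a supplement that we have not examined, so we compare only with their statement.

In this paper, we show that the likelihood estimator can be analyzed as directly as the moment estimators, and we use this to prove the theorem of Suggala et al. in full. Beyond elementary probability, linear algebra and convexity, we use only the inequalities of Hoeffding and Pinsker, Plackett's identity and Brouwer's theorem.

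Several ingredients are borrowed. Comparing Kullback–Leibler divergences is the classical route to consistency of multinomial maximum likelihood (Rao, 1957; Birch, 1964). Inverting a Gaussian quadrant probability through its derivative is the approach of Fan et al. (2017). Our treatment of the graphical lasso shortens the primal-dual witness argument of Ravikumar et al. (2011) by a projection device from variational inequalities (Hartman & Stampacchia, 1966). What we add is their combination, together with an inversion bound that holds on all of $(-1,1)$ (Lemma 1).

## 2. Probit Graphical Model and its Estimator

### 2.1. The Model

Let $p\ge2$ and $M\ge1$. Let $Z\sim\mathcal N(0,\Sigma^*)$, where $\Sigma^*$ is a positive definite $p\times p$ matrix with unit diagonal. The thresholds $\Theta^*$ consist of a sequence $-\infty=\theta^{(j)}_{-1}<\theta^{(j)}_0<\dots<\theta^{(j)}_M=\infty$ for each $j$. The ordinal vector $\mathbf Y\in\{0,\dots,M\}^p$ is defined by

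$$Y_j=a\iff \theta^{(j)}_{a-1}\le Z_j<\theta^{(j)}_a .$$

We observe $n$ independent copies of $\mathbf Y$. The edges of the latent graph are the nonzero off-diagonal entries of $\Omega^*=(\Sigma^*)^{-1}$.

### 2.2. The Direct Estimation Method

For a pair $j<k$, let $\widehat P(a,b)$ be the fraction of samples with $(Y_j,Y_k)=(a,b)$. Let $P_s(a,b)$ be the model probability of this cell when the latent correlation is $s\in(-1,1)$. We suppress the pair in the notation. As in the original theorem, $P_s$ is computed from the true thresholds; Corollary 1 covers estimated ones.

**Step 1:** Form the symmetric matrix $\widetilde\Sigma$ with unit diagonal and

$$\widetilde\Sigma_{jk}\in\operatorname*{arg\,max}_{s\in\mathcal M}\ \ell(s),\qquad \ell(s)=\sum_{a,b=0}^M\widehat P(a,b)\log P_s(a,b).$$

The domain $\mathcal M$ is $(-1,1)$, or any relatively closed subset of it that contains the true correlations.

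**Step 2:** Compute $\widehat\Omega=\widehat\Sigma^{-1}$ by the graphical lasso,

$$\widehat\Omega=\operatorname*{arg\,min}_{\Omega\succ0}\ \operatorname{tr}(\widetilde\Sigma\Omega)-\log\det\Omega+\lambda_n\|\Omega\|_{1,\mathrm{off}},\tag{1}$$

where $\|\Omega\|_{1,\mathrm{off}}=\sum_{j\ne k}|\Omega_{jk}|$.

## 3. Theoretical Properties

We write $\|\cdot\|_\infty$ for the largest absolute entry and $|||\cdot|||_\infty$ for the largest absolute row sum. Let $S$ be the support of $\Omega^*$, including the diagonal, and let $\beta_{\min}=\min_{(j,k)\in S}|\Omega^*_{jk}|$. Set

$$\Gamma^*=\Sigma^*\otimes\Sigma^*,\qquad K_\Sigma=|||\Sigma^*|||_\infty,\qquad K_\Gamma=|||(\Gamma^*_{SS})^{-1}|||_\infty .$$

Both constants are at least $1$, because $\Sigma^*$ and $\Gamma^*_{SS}$ are positive definite with unit diagonal. Let $d\ge1$ be the maximum degree of the graph. The empty graph is treated at the end of Appendix A.

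We need two conditions.

**(C-1)** For some $\alpha\in(0,1]$, we have $|||\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}|||_\infty\le1-\alpha$.

**(C-2′)** For some $\gamma>0$, we have $\mathbb P(Y_j=a,Y_k=b)\ge1/\gamma$ for all $j<k$ and all $a,b$.

Condition (C-1) is the incoherence condition of Suggala et al. Their (C-2) requires $|\Sigma^*_{jk}|\le1-\delta$, and $P_s(a,b)\ge1/\gamma$ for every $|s|\le1-\delta$. Taking $s=\Sigma^*_{jk}$ gives (C-2′). Their (C-3), on derivatives and critical points, is not needed.

**Theorem 1.** *Assume (C-1) and (C-2′), and set*

$$c_1=\frac{36(M+1)\gamma^2}{\alpha},\qquad c_2=\Big(\frac{64K_\Sigma^3K_\Gamma^2\,c_1}{\alpha}\Big)^2,\qquad c_3=2K_\Gamma c_1 .$$

*Let $p'\ge p$, $\lambda_n=c_1\sqrt{\log p'/n}$ and $n\ge c_2d^2\log p'$. Then the following holds with probability at least $1-1/p'$. The maxima in Step 1 are attained. For every choice of maximizers, (1) has a unique solution, which vanishes outside $S$ and satisfies*

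$$\big\|\widehat\Sigma^{-1}-(\Sigma^*)^{-1}\big\|_\infty<c_3\sqrt{\frac{\log p'}{n}}.\tag{2}$$

*If also $\beta_{\min}\ge c_3\sqrt{\log p'/n}$, then $\widehat\Sigma^{-1}$ has the same support and signs as $(\Sigma^*)^{-1}$.*

The choice $p'=\max\{n,p\}$ gives Theorem 4 of Suggala et al. (2017). The choice $p'=p$ removes $n$ from the logarithm.

**Proof Sketch:** By Hoeffding's inequality, each observed table is close to the true table. The fitted table is at least as close to the observed one in Kullback–Leibler divergence, so its corner cell is nearly correct. That cell is a Gaussian quadrant probability, and a lower bound on its derivative shows that the fitted correlation is nearly correct too. A fixed point argument then produces a solution of (1) that is supported on $S$ and close to $\Omega^*$. The complete proof is in Appendix A.

In practice the thresholds are replaced by $\widehat\theta^{(j)}_a=\Phi^{-1}(\widehat{\mathbb P}(Y_j\le a))$, where $\Phi$ is the standard normal CDF and $\widehat{\mathbb P}$ is the empirical distribution. Suggala et al. anticipated that their theorem would extend to this case. Appendix B proves the extension.

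**Corollary 1.** *Theorem 1 holds when Step 1 uses the estimated thresholds, provided $c_1$ is replaced throughout by $720(M+1)\gamma^3/\alpha$.*

**Contrast with the landscape analysis:** The theory of Mei et al. establishes uniform convergence of gradients and Hessians, and then matches the empirical critical points with those of the population risk. Theorem 1 concerns only the global maximizer, and the single inequality $\ell(\widetilde\Sigma_{jk})\ge\ell(\Sigma^*_{jk})$ suffices to locate it. Randomness enters our proof once, through a union bound over cell counts.

## References

Birch, M. W. A new proof of the Pearson–Fisher theorem. *Annals of Mathematical Statistics*, 35:817–824, 1964.

Fan, J., Liu, H., Ning, Y., and Zou, H. High dimensional semiparametric latent graphical model for mixed data. *J. Roy. Stat. Soc. Series B*, 79:405–421, 2017.

Feng, H. and Ning, Y. High-dimensional mixed graphical model with ordinal data: Parameter estimation and statistical inference. In *AISTATS*, 2019.

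Göbler, K., Miloschewski, A., Drton, M., and Mukherjee, S. High-dimensional undirected graphical models for arbitrary mixed data. arXiv:2211.11700, 2022.

Graczyk, P., Kołodziejek, B., Nakashima, H., and Wilczyński, M. From graphical lasso to atomic norms: High-dimensional pattern recovery. arXiv:2506.13353, 2025.

Hartman, P. and Stampacchia, G. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115:271–310, 1966.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Lee, S. and Gu, Y. Beyond local independence: High-dimensional latent class graphical models with shared block structure. arXiv:2606.29631, 2026.

Mei, S., Bai, Y., and Montanari, A. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46:2747–2774, 2018.

Olsson, U. Maximum likelihood estimation of the polychoric correlation coefficient. *Psychometrika*, 44:443–460, 1979.

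Plackett, R. L. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

Quan, X., Booth, J. G., and Wells, M. T. Rank-based approach for estimating correlations in mixed ordinal data. arXiv:1809.06255, 2018.

Rao, C. R. Maximum likelihood estimation for the multinomial distribution. *Sankhyā*, 18:139–148, 1957.

Ravikumar, P., Wainwright, M. J., Raskutti, G., and Yu, B. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

Suggala, A. S., Yang, E., and Ravikumar, P. Ordinal graphical models: A tale of two approaches. In *ICML*, PMLR 70, 2017.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Proof of Theorem 1

Write $C_s=\begin{pmatrix}1&s\\ s&1\end{pmatrix}$ and $D(P\|Q)=\sum P\log(P/Q)$, with $0\log 0=0$. We use four classical results.

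- **Hoeffding (1963).** In $n$ independent trials, the frequency of an event differs from its probability by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.
- **Pinsker** (see Tsybakov, 2009, Lemma 2.5). For every event $A$, $|P(A)-Q(A)|\le\sqrt{D(P\|Q)/2}$.
- **Plackett (1954).** If $X\sim\mathcal N(0,C_s)$ with $|s|<1$, then $\frac{d}{ds}\mathbb P(X_1\le z_1,X_2\le z_2)$ equals the density of $X$ at $z$.
- **Brouwer.** A continuous map from a nonempty compact convex subset of a Euclidean space into itself has a fixed point.

### A.1. Estimation of Polychoric Correlations

Fix $z\in\mathbb R^2$. The horizontal and vertical lines through $z$ cut the plane into four quadrants. Under $\mathcal N(0,C_s)$, let $F(s)$ be the probability of the lower left quadrant. The four probabilities are then

$$F(s),\quad \Phi(z_1)-F(s),\quad \Phi(z_2)-F(s),\quad 1-\Phi(z_1)-\Phi(z_2)+F(s).\tag{3}$$

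Let $q(s)$ be the smallest of them.

**Lemma 1.** *For all $\sigma,\tau\in(-1,1)$, we have $q(\sigma)\,|\tau-\sigma|\le9\,|F(\tau)-F(\sigma)|$.*

*Proof.* Let $X\sim\mathcal N(0,C_s)$, $v=C_s^{-1}z$ and $m=v^\top z$, so that $v^\top X\sim\mathcal N(0,m)$. The half-plane $\{x:v^\top(x-z)\ge0\}$ contains one of the quadrants. By Markov's inequality and then Plackett's identity,

$$q(s)\le\mathbb P(v^\top X\ge m)\le e^{-m}\,\mathbb Ee^{v^\top X}=e^{-m/2}=2\pi\sqrt{1-s^2}\,F'(s)\le2\pi F'(s).$$

In particular, $F$ is increasing. Put $h=|F(\tau)-F(\sigma)|$. By (3), $q(s)\ge q(\sigma)-h$ for all $s$ between $\sigma$ and $\tau$. Integrating over this interval gives

$$2\pi h\ge(q(\sigma)-h)\,|\tau-\sigma|\ge q(\sigma)\,|\tau-\sigma|-2h .$$

The claim follows since $2\pi+2<9$. ∎

**Lemma 2.** *Fix any thresholds and any $\sigma\in(-1,1)$. Suppose that every entry of $P_\sigma$ is at least $1/\gamma$, and that $\|\widehat P-P_\sigma\|_\infty\le\varepsilon$. Then every $\tau\in(-1,1)$ with $\ell(\tau)\ge\ell(\sigma)$ satisfies $|\tau-\sigma|\le9\gamma^2\varepsilon$.*

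*Proof.* The entries of $P_\sigma$ sum to one, so $\gamma\ge(M+1)^2\ge4$. Using $\ell(\tau)\ge\ell(\sigma)$ and then $\log x\le x-1$,

$$D(\widehat P\|P_\tau)\le D(\widehat P\|P_\sigma)\le\sum_{a,b}\frac{(\widehat P(a,b)-P_\sigma(a,b))^2}{P_\sigma(a,b)}\le\gamma^2\varepsilon^2 .$$

Pinsker's inequality and the triangle inequality give

$$|P_\tau(0,0)-P_\sigma(0,0)|\le\gamma\varepsilon/\sqrt2+\varepsilon\le\gamma\varepsilon .$$

Take $z=(\theta^{(j)}_0,\theta^{(k)}_0)$, so that $F(s)=P_s(0,0)$. Each quadrant contains a cell, so $q(\sigma)\ge1/\gamma$. Lemma 1 now gives the claim. ∎

### A.2. Estimation of the Latent Graph

The next lemma is a deterministic form of the guarantee of Ravikumar et al. (2011); see Graczyk et al. (2025) for a correction to the constants there and for sharper results. We prove it because $\widetilde\Sigma$ may be indefinite, in which case even the existence of a minimizer in (1) needs an argument. Finding the solution and its subgradient together avoids the usual restricted optimization problem.

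**Lemma 3.** *Assume (C-1). Let $\widetilde\Sigma$ be symmetric, and suppose that $\lambda=\lambda_n$ satisfies*

$$\|\widetilde\Sigma-\Sigma^*\|_\infty\le\frac{\alpha\lambda}{4},\qquad 0<\lambda\le\frac{\alpha}{64K_\Sigma^3K_\Gamma^2\,d}.\tag{4}$$

*Then (1) has a unique solution $\widehat\Omega$. It vanishes outside $S$, and $\|\widehat\Omega-\Omega^*\|_\infty<2K_\Gamma\lambda$.*

*Proof.* Put $r=2K_\Gamma\lambda$. Let $\mathcal B$ be the set of symmetric matrices $\Delta$ supported on $S$ with $\|\Delta\|_\infty\le r$, and write $\Omega=\Omega^*+\Delta$.

*Linearization.* Each column of $\Delta\in\mathcal B$ has at most $d+1\le2d$ nonzero entries, so the spectral norm of $\Delta$ is at most $2dr\le1/(2K_\Sigma)$. Since $\Omega^*\succeq I/K_\Sigma$, it follows that $\Omega\succeq I/(2K_\Sigma)$. Consider the identity

$$\Omega^{-1}=\Sigma^*-\Sigma^*\Delta\Sigma^*+(\Delta\Sigma^*)^\top\,\Omega^{-1}\,(\Delta\Sigma^*).$$

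The columns of $\Delta\Sigma^*$ have Euclidean norm at most $K_\Sigma\sqrt{2d}\,r$. Hence the entries of the last term are at most $4dK_\Sigma^3r^2\le\alpha\lambda/4$ in absolute value. The gradient of the smooth part of (1) therefore has the form

$$G:=\widetilde\Sigma-\Omega^{-1}=\Sigma^*\Delta\Sigma^*+E,\qquad\|E\|_\infty\le\alpha\lambda/2,\tag{5}$$

where $E=E(\Delta)$ is symmetric and continuous in $\Delta$. In vectorized form, $\Sigma^*\Delta\Sigma^*$ is $\Gamma^*\Delta$.

*Fixed point.* Let $\mathcal U$ be the set of symmetric matrices with zero diagonal and entries in $[-1,1]$. Let $\Pi$ clip entries to $[-1,1]$ and set the diagonal to zero. Map $(\Delta,U)\in\mathcal B\times\mathcal U$ to $(\Delta',U')$, where

$$\Delta'_S=-(\Gamma^*_{SS})^{-1}(E+\lambda U)_S,\qquad\Delta'_{S^c}=0,\qquad U'=\Pi(U+\Omega).$$

The matrix $\Delta'$ is symmetric, because $\Gamma^*_{SS}$ commutes with the swap $(j,k)\leftrightarrow(k,j)$. Also $\|\Delta'\|_\infty\le(1+\alpha/2)K_\Gamma\lambda<r$. This is therefore a continuous map from $\mathcal B\times\mathcal U$ into itself. By Brouwer's theorem it has a fixed point $(\Delta,U)$, and there $\|\Delta\|_\infty<r$.

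*Optimality.* The equation $U=\Pi(U+\Omega)$ forces $U_{jk}=\operatorname{sign}\Omega_{jk}$ whenever $j\ne k$ and $\Omega_{jk}\ne0$. Thus $U$ is a subgradient of $\|\cdot\|_{1,\mathrm{off}}$ at $\Omega$. By (5), the equation $\Delta=\Delta'$ gives

$$G_S=-\lambda U_S,\qquad G_{S^c}=E_{S^c}-\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}(E+\lambda U)_S .$$

By (C-1),

$$\|G_{S^c}\|_\infty\le\alpha\lambda/2+(1-\alpha)(1+\alpha/2)\lambda\le\lambda .$$

Since $\Omega$ vanishes on $S^c$, it follows that $-G/\lambda$ is a subgradient of $\|\cdot\|_{1,\mathrm{off}}$ at $\Omega$. So $\Omega$ minimizes (1), and strict convexity makes it the only minimizer. ∎

### A.3. Completing the Proof

Put $N=(M+1)^2\ge4$ and $\varepsilon=\sqrt{N\log p'/n}$. Let $\mathcal E$ be the event that $\|\widehat P-P_{\Sigma^*_{jk}}\|_\infty\le\varepsilon$ for every pair $j<k$. Hoeffding's inequality and the bound $N\le(p')^N$ give

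$$\mathbb P(\mathcal E^c)\le p^2N\,(p')^{-2N}\le(p')^{2-N}\le1/p'.$$

From now on we work on $\mathcal E$. The assumption $n\ge c_2d^2\log p'$ is exactly the upper bound on $\lambda_n$ in (4). In particular, $\lambda_n=36\gamma^2\varepsilon/\alpha\le1$.

We first check that the maxima in Step 1 exist. Since $\varepsilon<1/\gamma$, every entry of $\widehat P$ is positive. Take $z$ as in Lemma 2. Then $F(s)$ tends to $\min\{\Phi(z_1),\Phi(z_2)\}$ as $s\to1$, and to $\max\{0,\Phi(z_1)+\Phi(z_2)-1\}$ as $s\to-1$. In either case one of the probabilities in (3) tends to zero, so $\ell(s)\to-\infty$. The continuous function $\ell$ therefore attains its maximum on $\mathcal M$.

Every maximizer satisfies $\ell(\widetilde\Sigma_{jk})\ge\ell(\Sigma^*_{jk})$, so Lemma 2 gives

$$\|\widetilde\Sigma-\Sigma^*\|_\infty\le9\gamma^2\varepsilon=\alpha\lambda_n/4 .$$

Lemma 3 now gives a unique solution of (1), supported on $S$ and satisfying (2). Under the assumption on $\beta_{\min}$, the error in each entry is strictly less than $\beta_{\min}$, so every entry in $S$ keeps its sign. ∎

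**The empty graph.** If $d=0$, then $\Sigma^*=I$. The bound on $\mathbb P(\mathcal E^c)$ and Lemma 2 need no lower bound on $n$. Thus on $\mathcal E$, any output of Step 1 has unit diagonal and $\|\widetilde\Sigma-I\|_\infty\le\lambda_n$. This is the optimality condition for (1) at $I$, so $\widehat\Omega=\Omega^*$ exactly.

## Appendix B. Proof of Corollary 1

Keep $\varepsilon$ and the event $\mathcal E$ from Appendix A.3. With the new constants, $\lambda_n=720\gamma^3\varepsilon/\alpha$ again satisfies the upper bound in (4). In particular $\lambda_n\le1$, so $4\gamma\varepsilon\le1/(2\gamma)$. On $\mathcal E$, summing over at most $N\le\gamma$ cells gives

$$\big|\Phi(\widehat\theta^{(j)}_a)-\Phi(\theta^{(j)}_a)\big|=\big|\widehat{\mathbb P}(Y_j\le a)-\mathbb P(Y_j\le a)\big|\le\gamma\varepsilon .$$

Fix $j<k$, and let $Q$ be the model table with correlation $\Sigma^*_{jk}$ and the estimated thresholds. Passing from the true thresholds to the estimated ones moves each of the four sides of a cell across a strip of probability at most $\gamma\varepsilon$. So each entry of $Q$ is within $4\gamma\varepsilon$ of the true cell probability, and

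$$\min_{a,b}Q(a,b)\ge\frac1{2\gamma},\qquad\|\widehat P-Q\|_\infty\le5\gamma\varepsilon .$$

In particular, the estimated thresholds are strictly increasing, and the maxima in Step 1 exist as before. Apply Lemma 2 with these thresholds, and with $(2\gamma,5\gamma\varepsilon)$ in place of $(\gamma,\varepsilon)$. This gives

$$\|\widetilde\Sigma-\Sigma^*\|_\infty\le180\gamma^3\varepsilon=\alpha\lambda_n/4 .$$

The conclusions follow from Lemma 3 as in Appendix A.3. ∎
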